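# Comparing conditional and marginal augmentation via least squares

Claude

*Autonomous unpublished manuscript*

## Summary

Meng & van Dyk (1999, Theorem 1) considered one-to-one transformations of the missing data that are indexed by a working parameter and do not involve the model parameter. They showed that fixing the working parameter leaves the geometric rate of convergence of the data augmentation algorithm unchanged, and that averaging over it, with a proper prior independent of the model parameter, cannot increase the rate. This paper proves the full theorem by writing one minus the rate as a smallest mean squared prediction error. The first assertion is then a relabelling of predictors, and the second is the integral of the first. No conditional independence, nested conditioning or intermediate Markov kernel is needed. The univariate $t$ model serves as an illustration.

*Some key words:* Data augmentation; Least squares; Markov chain Monte Carlo; Maximal correlation; Rate of convergence; Working parameter.

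## 1. Introduction and overview

The data augmentation algorithm of Tanner & Wong (1987) explores a posterior distribution by alternately imputing missing data and redrawing the parameter. Its speed depends on how the missing data are defined. Meng & van Dyk (1999) index a family of definitions by a working parameter, which is either held fixed, giving conditional augmentation, or integrated out, giving marginal augmentation. Their central comparison, Theorem 1, gives conditions under which integrating out can do no harm. Liu & Wu (1999, Theorem 2) independently obtained the same inequality for parameter-expanded data augmentation.

Three routes to this result are available. The original one decomposes a conditional variance in a model that includes the working parameter. A second represents the marginal algorithm as the original algorithm with an extra Markov step inserted (Hobert & Marchev, 2008; Hobert & Román, 2011); see Roy, Khare & Hobert (2024) for a review. A third, the shortest of them, applies the data processing inequality for maximal correlation. Each relates conditioning on the new missing data to conditioning on the old.

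The proof given here avoids that step. A conditional mean depends nonlinearly on the joint distribution, whereas the mean squared error of a *fixed* predictor depends on it linearly. Since marginal augmentation is a mixture, it suffices to fix the predictor, average, and optimise last.

The ingredients are classical. The least squares form of maximal correlation goes back to Rényi (1959) and Breiman & Friedman (1985), and the averaging step expresses the concavity of the minimum mean squared error in the joint distribution (Wu & Verdú, 2010). The contribution is the resulting proof of the augmentation theorem, which I have not seen elsewhere; none of these earlier results is assumed. Section 2 sets out the definitions and the least squares identity, § 3 gives the proof and two by-products, and § 4 compares the proof with its predecessors.

## 2. Augmentation schemes and their rates

### 2·1. *Background and notation*

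All distributions are conditional on the observed data $Y_{\rm obs}$, which are suppressed from the notation. The target $\pi$ is the posterior distribution of $\theta\in\Theta\subseteq R^d$, and is proper and not a point mass. All spaces are standard Borel, for example Borel subsets of Euclidean spaces, and all functions are measurable.

An augmentation scheme is a joint distribution for $\theta$ and missing data $W$ under which $\theta\sim\pi$. Its algorithm draws $W$ given $\theta$ and then $\theta$ given $W$. The geometric rate of convergence, in the form used by Meng & van Dyk (1999, equation (2·7)), is

$$
\Lambda(W)=1-\inf_h E[\operatorname{var}\{h(\theta)\mid W\}]. \tag{2·1}
$$

Throughout, infima over $h$ are over real functions with $\operatorname{var}\{h(\theta)\}=1$.

For completeness, here is why (2·1) is a rate (Amit, 1991; Liu, Wong & Kong, 1994). On the space $L^2_0(\pi)$ of square-integrable functions with mean zero, the transition operator $K$ satisfies

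$$
\langle Kh,f\rangle=E[E\{h(\theta)\mid W\}E\{f(\theta)\mid W\}].
$$

It is therefore self-adjoint and nonnegative, so that $\|K\|=\sup_{\|h\|=1}\langle Kh,h\rangle=\Lambda(W)$ and $\|K^t\|=\Lambda(W)^t$. The proof of Theorem 1, like the original proof, starts from (2·1).

Let $Z$ be the original missing data, and put $\lambda=\Lambda(Z)$. For each value $\alpha\in\mathscr A$ of the working parameter, let $\mathscr D_\alpha$ be a one-to-one mapping that does not involve $\theta$, with $\mathscr D_\alpha(z)$ measurable in $(\alpha,z)$. Its inverse, extended by a constant outside the range, is written $\mathscr D_\alpha^{-1}$. Measurability of the inverse is no extra assumption, because a one-to-one Borel mapping between standard Borel spaces has a Borel range and a Borel inverse (Kechris, 1995, Corollary 15.2).

*Conditional augmentation* uses the missing data $W_\alpha=\mathscr D_\alpha(Z)$ for a fixed $\alpha$. *Marginal augmentation* uses the model

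$$
p(Y_{\rm mis},Y_{\rm obs}\mid\theta)=\int p(Y_{\rm mis},Y_{\rm obs}\mid\theta,\alpha)\,p(d\alpha),
$$

where $p(d\alpha)$ is a proper working prior that does not depend on $\theta$. Write $M$ for the missing data under this model. Multiplying by $p(\theta)/p(Y_{\rm obs})$, which is free of $\alpha$, restates the definition as

$$
E\{f(\theta,M)\}=\int E\{f(\theta,W_\alpha)\}\,p(d\alpha)\qquad\text{for all } f\geqslant0. \tag{2·2}
$$

In Meng & van Dyk's $t$ example, $\theta=(\mu,\sigma^2)$, and the observations are generated independently by $q_i\sim\chi^2_\nu/\nu$ and $y_i\mid q_i\sim N(\mu,\sigma^2/q_i)$. Here $Z=(q_1,\ldots,q_n)$ and $\mathscr D_\alpha(Z)=\alpha Z$ for $\alpha>0$.

### 2·2. *From conditional variances to prediction errors*

For any real function $g$, mean squared error is variance plus squared bias:

$$
E[\{h(\theta)-g(W)\}^2\mid W]=\operatorname{var}\{h(\theta)\mid W\}+[E\{h(\theta)\mid W\}-g(W)]^2 .
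$$

The last term is nonnegative, and vanishes when $g(W)=E\{h(\theta)\mid W\}$. Taking expectations therefore turns (2·1) into

$$
1-\Lambda(W)=\inf_{h,g}E[\{h(\theta)-g(W)\}^2]. \tag{2·3}
$$

The predictor $g$ is unrestricted, an infinite error being allowed, and the restriction on $h$ involves only $\pi$. Hence the same pairs $(h,g)$ are admissible for every $W_\alpha$ and for $M$.

## 3. Marginal augmentation

### 3·1. *Comparing marginal with conditional augmentation*

In the $t$ model, a predictor based on the rescaled weights $\alpha Z$, with $\alpha$ fixed, is just another predictor based on $Z$. Its error is at least $1-\lambda$ for every $\alpha$, and so also on average. The general proof is the same.

**Theorem 1** (Meng & van Dyk, 1999). *Let $W_\alpha=\mathscr D_\alpha(Z)$, where the mappings $\mathscr D_\alpha$ are one-to-one and do not involve $\theta$, and let $\lambda=\Lambda(Z)$. Then*

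(i) *$\Lambda(W_\alpha)=\lambda$ for every $\alpha\in\mathscr A$;*

(ii) *$\Lambda(M)\leqslant\lambda$ for every proper working prior that does not depend on $\theta$.*

*Proof.* Every function $f$ of $Z$ has the form $g\circ\mathscr D_\alpha$, with $g=f\circ\mathscr D_\alpha^{-1}$, so (2·3) gives

$$
1-\Lambda(W_\alpha)=\inf_{h,g}E[\{h(\theta)-g(\mathscr D_\alpha(Z))\}^2]=1-\lambda. \tag{3·1}
$$

By (2·2) and (3·1), every pair $(h,g)$ satisfies

$$
E[\{h(\theta)-g(M)\}^2]=\int E[\{h(\theta)-g(W_\alpha)\}^2]\,p(d\alpha)\geqslant1-\lambda. \tag{3·2}
$$

The infimum of the left-hand side is $1-\Lambda(M)$. □

No density, differentiability, group structure or irreducibility has been used, and the infimum over $h$ need not be attained.

### 3·2. *Allowing the conditional rates to differ*

If the mapping involves $\theta$, as does $W_\alpha=\sigma^{-2\alpha}Z$ in the $t$ model, then (i) can fail. The averaging step is unaffected.

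**Proposition 1.** *Let $\{W_\alpha\}$ be any measurable family of augmentation schemes for $\pi$, and let $M$ be their mixture (2·2) under a proper working prior that does not depend on $\theta$. If $\Lambda(W_\alpha)\leqslant c(\alpha)$ for a measurable function $c:\mathscr A\to[0,1]$, then*

$$
\Lambda(M)\leqslant\int c(\alpha)\,p(d\alpha).
$$

*Proof.* By (2·3), the integrand in (3·2) is at least $1-c(\alpha)$. Integrate, and take the infimum over $(h,g)$. □

A constant $c$ recovers Lemma 2 of Meng & van Dyk (1999), whose hypothesis makes all the conditional rates equal. Their variance decomposition would also yield Proposition 1.

### 3·3. *Passing to improper working priors*

Theorem 2 of Meng & van Dyk (1999) treats a separate question. It validates certain samplers with improper working priors by passing to the limit in the detailed balance condition. No simplification of that argument is claimed here, but the bound of Theorem 1 passes to the limit in the same way, provided that one sequence of priors serves for all starting points.

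**Proposition 2.** *In the setting of Theorem 1, let $K_m$ be the transition kernels for $\theta$ under a sequence of proper working priors. Suppose that $K_\infty$ is a Markov kernel and that $K_m(\theta,\cdot)\to K_\infty(\theta,\cdot)$ weakly for $\pi$-almost every $\theta$. Then $K_\infty$ is reversible with respect to $\pi$, and its norm on $L^2_0(\pi)$ is at most $\lambda$.*

*Proof.* For bounded continuous $f$ and $h$, dominated convergence gives $\langle K_mh,f\rangle\to\langle K_\infty h,f\rangle$. The limit is thus symmetric in $f$ and $h$. Products of such functions determine a probability measure on $\Theta\times\Theta$, so $K_\infty$ is reversible, and hence is a self-adjoint contraction on $L_0^2(\pi)$.

If $h$ also has mean zero, Theorem 1 gives $0\leqslant\langle K_mh,h\rangle\leqslant\lambda\|h\|^2$, and the same bounds follow for $K_\infty$. Such $h$ are dense in $L_0^2(\pi)$, so $\|K_\infty\|\leqslant\lambda$. □

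For the $t$ model with $p(\mu,\log\sigma^2)\propto1$ and a proper posterior, take $\alpha\sim\beta/\chi^2_\gamma$. The update in equations (3·10)–(3·12) of Meng & van Dyk (1999) depends on $\gamma$ only through independent $\chi^2_\gamma$ and $\chi^2_{\gamma+n\nu}$ variables, and is continuous in them. As $\gamma\downarrow0$, it therefore converges weakly to their update for $p(\alpha)\propto\alpha^{-1}$, whose rate is consequently at most $\lambda$.

Bounds of this kind for Haar working priors are due to Liu & Wu (1999) and Hobert & Marchev (2008); see also van Dyk (2010) on limits of marginal samplers.

## 4. Discussion

### 4·1. *Connections with estimation and information theory*

Inequality (3·2) is an instance of the decision-theoretic principle that randomising a rule cannot bring its risk below the Bayes risk. The same principle gives the easy direction of Blackwell's (1953) comparison of experiments. In the present setting the working parameter is the randomising device, and the spectral gap $1-\lambda$ is the smallest Bayes risk over estimands of unit variance.

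The closest statements outside the Monte Carlo literature are the concavity result of Wu & Verdú (2010) and Theorems 1 and 2 of Calmon et al. (2017). For discrete variables, the latter express squared maximal correlation through the minimum mean squared error and show that it is convex in the conditional distribution of one variable given the other. Proposition 1 is that convexity property, stated for augmentation schemes.

### 4·2. *Comparison with earlier proofs*

Table 1 lists what each proof of part (ii) requires, beyond the description of the rate in § 2·1, once the lemmas it invokes are written out.

Table 1. *Steps in four proofs that $\Lambda(M)\leqslant\lambda$*

| Proof | Steps |
|---|---|
| Variance decomposition (Meng & van Dyk, 1999) | Form the joint distribution with $\alpha$; derive two independence relations; decompose the variance given $M$ by conditioning further on $\alpha$; reorder the iterated expectations. |
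| Inserted Markov step (Hobert & Marchev, 2008; Hobert & Román, 2011) | Construct a kernel on the missing data from the distribution of $\alpha$ given $M$; verify that it preserves the distribution of $Z$; factorise the marginal algorithm through it; bound the resulting operator. |
| Data processing | Form the joint distribution of $(\theta,Z,M)$; show that $\theta$ and $M$ are independent given $Z$; deduce $E\{h(\theta)\mid M\}=E[E\{h(\theta)\mid Z\}\mid M]$; apply the conditional Jensen inequality. |
| Least squares | Write mean squared error as variance plus squared bias; integrate a lower bound. |

The nearest competitor is the third. Comparison of Gibbs samplers through maximal correlation is developed by Liu et al. (1994), and a proof of the data processing inequality can be found in Asoodeh et al. (2016, Lemma 4). That route is already short, so the saving lies more in what must be established than in the number of lines.

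Its Jensen step is of the same depth as the identity in § 2·2. Its other three steps, the coupling, the conditional independence and the nested conditioning, are replaced by the single integration (3·2), which uses only the definition of marginal augmentation. The variables $Z$ and $M$ are never placed on a common probability space, and the posterior of $\theta$ given $M$ is never expressed in terms of the posterior given $Z$.

## References

Amit, Y. (1991). On rates of convergence of stochastic relaxation for Gaussian and non-Gaussian distributions. *J. Mult. Anal.* **38**, 82–99.

Asoodeh, S., Diaz, M., Alajaji, F. & Linder, T. (2016). Information extraction under privacy constraints. *Information* **7**, 15. Numbering as in arXiv:1511.02381.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* **24**, 265–72.

Breiman, L. & Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. *J. Am. Statist. Assoc.* **80**, 580–98.

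Calmon, F. P., Makhdoumi, A., Médard, M., Varia, M., Christiansen, M. & Duffy, K. R. (2017). Principal inertia components and applications. *IEEE Trans. Info. Theory* **63**, 5011–38. Numbering as in arXiv:1704.00820.

Hobert, J. P. & Marchev, D. (2008). A theoretical comparison of the data augmentation, marginal augmentation and PX-DA algorithms. *Ann. Statist.* **36**, 532–54.

Hobert, J. P. & Román, J. C. (2011). Discussion of paper by Y. Yu and X.-L. Meng. *J. Comp. Graph. Statist.* **20**, 571–80.

Kechris, A. S. (1995). *Classical Descriptive Set Theory.* New York: Springer-Verlag.

Liu, J. S., Wong, W. H. & Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* **81**, 27–40.

Liu, J. S. & Wu, Y. N. (1999). Parameter expansion for data augmentation. *J. Am. Statist. Assoc.* **94**, 1264–74.

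Meng, X.-L. & van Dyk, D. A. (1999). Seeking efficient data augmentation schemes via conditional and marginal augmentation. *Biometrika* **86**, 301–20.

Rényi, A. (1959). On measures of dependence. *Acta Math. Acad. Sci. Hung.* **10**, 441–51.

Roy, V., Khare, K. & Hobert, J. P. (2024). The data augmentation algorithm. arXiv:2406.10464.

Tanner, M. A. & Wong, W. H. (1987). The calculation of posterior distributions by data augmentation (with Discussion). *J. Am. Statist. Assoc.* **82**, 528–50.

van Dyk, D. A. (2010). Marginal Markov chain Monte Carlo methods. *Statist. Sinica* **20**, 1423–54.

Wu, Y. & Verdú, S. (2010). Functional properties of MMSE. In *Proc. 2010 IEEE Int. Symp. Information Theory*. IEEE.
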